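# Simulated Annealing for Bisection of Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *deficiency* of a bisection is the amount by which its cut-width falls below that of an average bisection. Jerrum and Sorkin showed that the Metropolis process finds the best bisection of a random graph whose planted deficiency is large enough. We ask how much of the optimal deficiency the same process secures on an arbitrary graph. Suppose the graph has $n$ vertices, degrees at most $d$, and optimal deficiency $\varepsilon nd\ge Cn\sqrt d$, where $C$ is an absolute constant. We show that at some fixed temperature, and from every initial state, the process visits a bisection of deficiency $\Omega(\varepsilon^{3/2}nd)$ within $O(n^2/\varepsilon^3)$ steps, with probability at least $1-e^{-n}$. Slow geometric cooling achieves the same deficiency without knowledge of that temperature. The bound is sharp up to a constant factor: on explicit graphs the deficiency stays $O(\varepsilon^{3/2}nd)$ for $\exp(n^{\Omega(1)})$ steps, both at every fixed temperature from one bad initial state, and under slow geometric cooling from a random one. We leave open whether rapid cooling from a random state can do better.

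## 1 Introduction

Simulated annealing [10] is normally applied to instances about which little is known, yet it has few guarantees that hold for every instance. It approximates maximum matchings [15] and minimum spanning trees [17, 7], but both problems can be solved exactly by other means. Oveis Gharan and Vondrák [12] obtained a guarantee for submodular maximization, using an algorithm that is modeled on annealing but differs from the usual Markov chain. For independent sets, Chen, Mikulincer, Reichman and Wein [6] showed that annealing is a very poor approximation algorithm.

For graph bisection, the positive results concern planted instances. Jerrum and Sorkin [9] studied annealing at constant temperature, the *Metropolis process*, with moves that exchange two vertices. They proved that it recovers a planted bisection of deficiency about $n^\Delta$ in a dense random graph when $\Delta>11/6$. Carson and Impagliazzo [4] analyzed hillclimbing in the same model. Liu, Mohanty, Raghavendra, Rajaraman and Wu [11] showed that single-site dynamics correlates with a planted signal from any initial state; see also [13]. Their argument needs the input to be a rank-one signal plus noise, with rapid mixing for the noise alone, and they ask what can be said beyond such models. In the other direction, Sasaki [14] gave graphs on which the Metropolis process, badly started, takes exponential time to reach the exact optimum.

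Jerrum and Sorkin introduced deficiency in order to compare two random models, but it makes sense for any graph. This suggests a question. *If a graph has large deficiency, and nothing else is known about it, how much of that deficiency must annealing find?*

For hillclimbing from an arbitrary state the answer is almost none. Take two cliques on $n/2$ vertices, split each in half, and join corresponding halves by 2-regular bipartite graphs. Separating the cliques gives deficiency $\Theta(n^2)$. Separating the first halves from the second halves gives deficiency $O(n)$, and this bisection is a strict local optimum.

Positive temperature changes the answer. Let the degrees be at most $d$, and write the optimal deficiency as $\varepsilon nd$. We assume that it is at least a large constant times $n\sqrt d$; for $d=n$ this is the threshold $\Delta=3/2$ of [9]. Our main result, Theorem 5.1, says that some temperature leads from every initial state to deficiency $\Omega(\varepsilon^{3/2}nd)$ in polynomial time. For fixed $\varepsilon$, a constant fraction of the optimal deficiency is found in $O(n^2)$ steps. Taking $d=n$, every graph of deficiency $n^\Delta$ with $\Delta>3/2$ yields deficiency $\Omega(n^{3\Delta/2-1})$.

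Theorem 6.1 shows that the order $\varepsilon^{3/2}nd$ cannot be improved, either for a fixed temperature and the worst initial state, or for slow geometric cooling and a random initial state.

We know of no earlier polynomial-time guarantee that compares annealing with the optimal bisection of an arbitrary graph. The nearest result is the cut of relative size $\frac12+\Omega(d^{-1/2})$ in triangle-free graphs noted in [11], which does not improve when a much better cut exists. We do not claim that annealing rivals specialized algorithms. For the analogous gain in the maximum cut problem, semidefinite programming turns $\varepsilon$ into $\Omega(\varepsilon/\log(1/\varepsilon))$ [5].

The proof makes no attempt to follow the trajectory. If the process can linger among poor bisections, then those bisections carry a *locally stationary* distribution, a notion we take from [11] (see also [2]). We show that under such a distribution few vertices are frozen, and that the remaining vertices offer no direction of strong collective improvement. The second fact comes from expanding a square, in the manner of Bochner's identity [1, 3]. Escape from saddle points was similarly used to bound hitting times for Langevin dynamics in [18]. The main task is then to find, in any graph of large deficiency, a temperature and an improving direction that a few frozen vertices cannot block.

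## 2 The Process and Its Parameters

### 2.1 Annealing algorithm

Let $G$ have vertex set $V$ of size $n=2N$, adjacency matrix $A$, $m$ edges, and degrees at most $d\le n$. A *bisection* is a vector $x\in\{\pm1\}^V$ with sum zero. Its sides are $L=\{u:x_u=1\}$ and $R=\{u:x_u=-1\}$. For $g\in\mathbf R^V$ put $Q(g)=g^{\mathsf T}Ag$. The cut-width of $x$ is $m/2-Q(x)/4$, and exchanging $u\in L$ with $v\in R$ increases it by
$$\Delta_{uv}=\Delta_{vu}=(Ax)_u-(Ax)_v+2A_{uv}.\tag{1}$$

We use the process of [9]. A step at temperature $T>0$ picks $u\in L$ and $v\in R$ uniformly and exchanges them with probability $1/(1+e^{\Delta_{uv}/T})$. The transition matrix $P$ is reversible with respect to $\pi(x)\propto e^{Q(x)/4T}$. The algorithm reports the best bisection it has visited.

### 2.2 Deficiency and parameterization

The *deficiency* $\operatorname{def}(x)$ is the mean cut-width of all bisections minus the cut-width of $x$. It equals $Q(x)/4+m/(2n-2)$, so
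$$Q(x)/4\le \operatorname{def}(x)\le Q(x)/4+d/2 .$$
Fix an optimal bisection $\sigma$, and define $\varepsilon\le\frac12$ by $\operatorname{def}(\sigma)=\varepsilon nd$. Let $c>0$ be a small absolute constant, and set
$$T_0=c\varepsilon d,\qquad t_0=\lceil 2n^2(d/T_0)^3\rceil .$$
We assume throughout that
$$\varepsilon nd\ge n\sqrt d/c,\quad\text{or equivalently}\quad T_0\ge\sqrt d.\tag{2}$$
In particular $3\varepsilon nd\le Q(\sigma)\le4\varepsilon nd$. In Sections 2–5 we analyze only temperatures $T\in[T_0,d]$, and the constants implicit in the proofs are absolute and independent of $c$.

A *halving schedule* uses the temperatures $d,d/2,d/4,\dots$ in turn, holding each for a *stage* of at least $2t_0$ steps. If $\varepsilon$ is unknown, stages of length $n^4$ will do.

### 2.3 Frozen vertices

Fix $x$ and $T$. For $u,v$ on opposite sides let $w_{uv}=\operatorname{sech}^2(\Delta_{uv}/2T)$. This is four times the variance of the coin that decides the exchange. With $v$ ranging over the side opposite $u$, define
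$$\chi_u=\frac1N\sum_v w_{uv},\qquad f_u=1-\chi_u,\qquad (\Lambda g)_u=\frac1N\sum_v w_{uv}(g_u-g_v).$$
Thus $f_u\in[0,1]$ measures how far $u$ is *frozen*. We write $\chi g$ for the coordinatewise product.

**Claim 2.1** *For every $g\in\mathbf R^V$:*

*(a) $\Lambda g$ has sum zero, and $|(\Lambda g)^{\mathsf T}Ax|\le3T\|g\|_1$.*

*(b) $\|\Lambda g-\chi g\|_\infty\le\|g\|_1/N$, and $|Q(\Lambda g)-Q(\chi g)|\le 8d\|g\|_1^2/n$.*

*(c) $\Lambda\sigma=\sigma+\mu x+r$, where $\mu=\sigma^{\mathsf T}x/n$, the vector $r$ has sum zero, and $|r_u|\le2f_u$.*

**Proof** For any $h$,
$$(\Lambda g)^{\mathsf T}h=\frac1N\sum_{u\in L,\,v\in R}w_{uv}(g_u-g_v)(h_u-h_v).$$
This vanishes for constant $h$. For $h=Ax$, equation (1) and $|z|\operatorname{sech}^2z\le\frac12$ give $w_{uv}|h_u-h_v|\le T+2\le3T$. This proves (a).

The first part of (b) is immediate. The second follows from the general bound $|g^{\mathsf T}Ah|\le d\|g\|_1\|h\|_\infty$.

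For (c), the average of $\sigma$ over the side opposite $u$ is $-\mu x_u$. Hence $r_u=-N^{-1}\sum_v(1-w_{uv})(\sigma_u-\sigma_v)$. ■

## 3 Locally Stationary Distributions

Let $\mathcal E(\psi)=\frac12\sum_{x,x'}\pi(x)P(x,x')(\psi(x)-\psi(x'))^2$ be the Dirichlet form at temperature $T$.

**Definition 3.1** *A probability distribution $\nu=\pi\psi^2$, with $\psi\ge0$, is* locally stationary *if $\mathcal E(\psi)\le T_0^2/(nd^2)$.*

**Claim 3.2** *Suppose that a set $B$ of bisections supports no locally stationary distribution. Then from any initial state the process visits the complement of $B$ within $t_0$ steps, with probability at least $1-e^{-n}$.*

**Proof** The restriction $P_B$ of $P$ to $B$ is nonnegative and self-adjoint in $L^2(\pi)$. Its norm is therefore an eigenvalue $1-\lambda$, with a nonnegative unit eigenfunction $\psi$. Extending $\psi$ by zero gives $\mathcal E(\psi)=\lambda$, so $\lambda>T_0^2/(nd^2)$.

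The probability of staying in $B$ for $t_0$ steps from $x$ is
$$(P_B^{t_0}\mathbf 1)(x)\le\pi(x)^{-1/2}e^{-\lambda t_0}.$$
Since $\pi(x)\ge2^{-n}e^{-nd/2T}$ and $\lambda t_0\ge2nd/T_0$, this is at most $e^{-n}$. ■

For the rest of this section, $\nu=\pi\psi^2$ is locally stationary. We remove the balance constraint by the standard device of a random matching. Draw $x$ from $\nu$, and then a uniformly random perfect matching $M$ between $L$ and $R$. Its pairs need not be edges of $G$. We write $\mathbf E$ for expectation over $(x,M)$, and $\|Z\|=(\mathbf EZ^2)^{1/2}$ for a real random variable $Z$.

Fix an ordering of $V$. For $e=\{u,v\}\in M$ with $u<v$, put $b_e=\mathbf 1_u-\mathbf 1_v$ and $y_e=x_u$. Then $x=\sum_ey_eb_e$, and the bisections compatible with $M$ form the cube $y\in\{\pm1\}^M$. Define
$$K_{ee'}=\frac{b_e^{\mathsf T}Ab_{e'}}{2T}\ \ (e\ne e'),\qquad K_{ee}=0,$$
$$z_e=\sum_{e'}K_{ee'}y_{e'},\qquad \theta_e=\tanh z_e,\qquad w_e=1-\theta_e^2 .$$
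On the cube, $\pi$ is proportional to $\exp(\frac12\sum K_{ee'}y_ey_{e'})$. So under $\pi$, the mean of $y_e$ given the other coordinates is $\theta_e$. Also $y_ez_e=\Delta_{uv}/2T$, whence $w_e=w_{uv}$. The vector $Ab_e$ has at most $2d$ nonzero entries, each $\pm1$, so
$$\sum_{e'}|K_{ee'}|\le d/T,\qquad\sum_{e'}K_{ee'}^2\le d/T^2\le1.\tag{3}$$
Finally, let $\partial_e\Phi=\frac12(\Phi|_{y_e=1}-\Phi|_{y_e=-1})$.

**Claim 3.3 (summation by parts)** *For any functions $\Phi_e(x,M)$,*
$$\Big|\mathbf E\sum_e\big[(y_e-\theta_e)\Phi_e-w_e\partial_e\Phi_e\big]\Big|\le\frac{\sqrt2\,T_0}{d}\Big(\mathbf E\sum_e\big(|\Phi_e|+2|\partial_e\Phi_e|\big)^2\Big)^{1/2}.$$

**Proof** Fix $M$, a pair $e\in M$, and all coordinates except $y_e$. Two states $x_\pm$ remain, and subscripts $\pm$ will denote values at these states. Put $Z=\pi(x_+)+\pi(x_-)$ and $p_\pm=\pi(x_\pm)/Z=(1\pm\theta_e)/2$, so that $w_e=4p_+p_-$. The two states contribute to the expectation on the left exactly
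$$\frac{2Zp_+p_-}{N!}\,(\psi_+-\psi_-)(\psi_++\psi_-)\,\widehat\Phi,\qquad\text{where }\widehat\Phi=p_-\Phi_++p_+\Phi_- .$$

Sum these contributions and apply Cauchy–Schwarz. Each adjacent pair of bisections arises from $(N-1)!$ matchings, and $Zp_+p_-=N^2\pi(x_+)P(x_+,x_-)$. Therefore
$$\sum\frac{Zp_+p_-}{N!}(\psi_+-\psi_-)^2=N\mathcal E(\psi)\le\frac{T_0^2}{2d^2}.$$
For the other factor, use
$$Zp_+p_-(\psi_++\psi_-)^2\le Z(p_+\psi_+^2+p_-\psi_-^2)=\nu(x_+)+\nu(x_-)$$
and $|\widehat\Phi|\le|\Phi_\pm|+2|\partial_e\Phi_e|$. ■

The first application shows that freezing has to be paid for with deficiency.

**Claim 3.4 (few frozen vertices)** *Let $D\ge nT_0^2/d$, and suppose $\nu$ is supported on $\{x:\operatorname{def}(x)<D\}$. Then $\mathbf E\|f\|_1^2\le(16D/T)^2$.*

**Proof** By (2), $D\ge n\ge d$ and $D\ge\sqrt n\,T_0$. Let $U=D/T$ and $F=\sum_e\theta_e^2$. Since $\|f\|_1=2\mathbf E[F\mid x]$, it is enough to show that $\|F\|\le8U$.

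By the mean value theorem and (3),
$$|\partial_eF|\le d/T\qquad\text{and}\qquad|\partial_eF|\le\sum_{e'}\big(2|K_{ee'}||\theta_{e'}|+4K_{ee'}^2\big).$$
Apply Claim 3.3 with $\Phi_e=z_eF$. Using $\theta_e^2\le z_e\theta_e$, $\;w_e|z_e|\le|\theta_e|$ and $|z_e|\le d/T$, we obtain
$$\|F\|^2\le\mathbf E\Big[F\sum_ey_ez_e\Big]+\mathbf E\sum_e|\theta_e||\partial_eF|+\frac{\sqrt n\,T_0}{T}\Big(\|F\|+\frac{2d}T\Big).$$

Let $J$ count the pairs of $M$ that are edges of $G$. At most $Nd$ edges are cut, so $\mathbf EJ^2\le d+(Nd)^2/(N(N-1))\le3d^2$. Now
$$\sum_ey_ez_e=\frac{Q(x)+2J}{2T}\le\frac{2D+J}{T},$$
so the first term is at most $4U\|F\|$.

By (3), the symmetric matrix $(|K_{ee'}|)$ has norm at most $d/T$. So the second term is at most $2(d/T)\mathbf EF+4Nd/T^2\le2U\|F\|+2U^2$. The third is at most $U\|F\|+2U^2$. Thus $\|F\|^2\le7U\|F\|+4U^2$, which implies $\|F\|\le8U$. ■

The second application says that the unfrozen vertices see no fixed direction with Rayleigh quotient much above $T$. It needs no assumption on the support of $\nu$.

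**Claim 3.5 (stability)** *For every fixed $g\in[-2,2]^V$, we have $\mathbf E\,Q(\Lambda g)\le O(T\|g\|_2^2+d)$.*

**Proof** Let $g_e=b_e^{\mathsf T}g$, so that $\sum_eg_e^2\le2\|g\|_2^2$, and put $\Xi=\sum_eg_e(y_e-\theta_e)$. The mean value theorem gives
$$|\partial_e\theta_{e'}|\le|K_{ee'}|,\qquad|\partial_e\theta_{e'}-K_{ee'}w_{e'}|\le2K_{ee'}^2 .$$
Since $\partial_e\Xi=g_e-\sum_{e'}g_{e'}\partial_e\theta_{e'}$, we have $|\partial_e\Xi|\le4\|g\|_2\,d/T$. Claim 3.3 with $\Phi_e=g_e\Xi$ now yields
$$\|\Xi\|^2\le\mathbf E\sum_ew_eg_e\,\partial_e\Xi+2\|g\|_2\|\Xi\|+16\|g\|_2^2 .$$
As $2\|g\|_2\|\Xi\|\le\|\Xi\|^2+\|g\|_2^2$, the expectation on the right is at least $-17\|g\|_2^2$. Substituting for $\partial_e\Xi$ and using (3),
$$\mathbf E\sum_{e,e'}K_{ee'}\,w_eg_e\,w_{e'}g_{e'}\le17\|g\|_2^2+\mathbf E\sum_eg_e^2+2\,\mathbf E\sum_{e,e'}K_{ee'}^2|g_eg_{e'}|\le23\|g\|_2^2 .$$
Let $\omega=\sum_ew_eg_eb_e$. Because $b_e^{\mathsf T}Ab_e\le0$, it follows that $\mathbf EQ(\omega)\le46T\|g\|_2^2$.

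It remains to average over the matching. If $v$ is the partner of $u$, then $\omega_u=w_{uv}(g_u-g_v)$, so $\mathbf E[\omega\mid x]=\Lambda g$. Given $x$, the joint law of the partners of two distinct vertices is within total variation distance $2/N$ of the product of its marginals. Distinct coordinates of $\omega$ therefore have conditional covariance $O(1/n)$. Summing over edges gives $\mathbf E[Q(\omega)\mid x]=Q(\Lambda g)+O(d)$. ■

For $S\subseteq V$, let $\sigma_S$ agree with $\sigma$ on $S$ and vanish elsewhere. Let $r$ be as in Claim 2.1(c).

**Corollary 3.6** *Under the hypotheses of Claim 3.4, for any fixed $S\subseteq V$ and $0<s\le1$,*
$$\mathbf E\,Q\big(\Lambda\sigma_S+s(\sigma+r)\big)\le O\big(T|S|+s^2Tn+D\big).$$

**Proof** Put $g=\sigma_S+s\sigma$. The vector in question is $\Lambda g-s\mu x$. By Claim 2.1(a) and $Q(x)<4D$,
$$Q(\Lambda g-s\mu x)\le Q(\Lambda g)+6sT(|S|+sn)+4D.$$
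Now apply Claim 3.5, noting that $\|g\|_2^2\le2|S|+2s^2n$ and $d\le D$. ■

## 4 Progress of Annealing: One Temperature

The simplest direction to test is $\sigma$ itself. This gives a weaker bound than our main one, but at an explicit temperature. As in [9], that temperature lies somewhat below the deficiency per vertex.

**Theorem 4.1** *Assume (2). At temperature $T_0$, from any initial state, the process visits a bisection of deficiency at least $c^2\varepsilon^2nd$ within $t_0$ steps, with probability at least $1-e^{-n}$.*

**Proof** Let $D=c^2\varepsilon^2nd=nT_0^2/d$. If the assertion fails, then by Claim 3.2 the set $\{\operatorname{def}<D\}$ supports a locally stationary distribution. Corollary 3.6, with $S=\emptyset$ and $s=1$, gives $\mathbf EQ(\sigma+r)\le O(c\varepsilon nd)$.

On the other hand, $|r_u|\le2f_u\le2$ implies $Q(\sigma+r)\ge3\varepsilon nd-8d\|f\|_1$. Claim 3.4 gives $\mathbf E\|f\|_1\le16c\varepsilon n$. For small $c$ these bounds are contradictory. ■

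This argument charges $d$ for each frozen vertex, which is wasteful unless the advantage of $\sigma$ is concentrated on a few vertices. When it is so concentrated, those vertices supply an improving direction at a much higher temperature, where freezing them costs more.

## 5 Progress of Annealing: The Exponent 3/2

**Theorem 5.1** *Let $G$ have degrees at most $d$ and optimal deficiency $\varepsilon nd\ge n\sqrt d/c$. There is a temperature $T=2^{-j}d\in[T_0,d]$ at which, from any initial state, the process visits a bisection of deficiency at least*
$$D=c^2\varepsilon^{3/2}nd$$
*within $t_0$ steps, with probability at least $1-e^{-n}$. Consequently any halving schedule, from any initial state, visits such a bisection during its first $1+\log_2(1/(c\varepsilon))$ stages, with at least the same probability.*

**Proof** Call the temperatures $2^{-j}d\in[T_0,d]$ *admissible*. If the first assertion fails, Claim 3.2 gives the following.

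> $(*)$ At every admissible temperature, the set $\{\operatorname{def}<D\}$ supports a locally stationary distribution.

Lemmas 5.3 and 5.4 below together show that $(*)$ is impossible. The second assertion follows from the Markov property. ■

Theorems 4.1 and 5.1 also hold for the acceptance rule $\min\{1,e^{-\Delta/T}\}$. Its Dirichlet form is at least $\mathcal E$, so Claim 3.2 is unaffected.

Note that $D\ge nT_0^2/d$, so Claim 3.4 and Corollary 3.6 apply. Write $\delta=D/(nd)=c^2\varepsilon^{3/2}$.

We first divide the advantage of $\sigma$ among the vertices. Let $h=A\sigma$. By (1) and optimality, $h_u-h_v\ge-2$ whenever $\sigma_u=1$ and $\sigma_v=-1$. Let $\zeta$ be the average of $\min_{\sigma_u=1}h_u$ and $\max_{\sigma_v=-1}h_v$. Define the *margin* of $u$ to be $p_u=\sigma_u(h_u-\zeta)\in[-1,2d]$. The margins sum to $Q(\sigma)$, so
$$\sum_u|p_u|\le Q(\sigma)+2n\le5\varepsilon nd.\tag{4}$$
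For every $g$ with sum zero,
$$g^{\mathsf T}A\sigma=\sum_ug_u\sigma_up_u.\tag{5}$$

Let $\gamma\le1/100$ be a small absolute constant, chosen before $c$. Implicit constants do not depend on it. Put $\eta_0=\sqrt\varepsilon/\gamma^3$, and call $u$ *heavy* if $p_u>\eta_0d$.

### 5.1 Small sets

Both cases of the proof need to know that few edges run among the frozen vertices. Under $(*)$, every small set spans few edges.

**Claim 5.2** *Assume $(*)$. Every $g\in[0,1]^V$ satisfies*
$$Q(g)=O\big(\sqrt{dD\|g\|_1}+d\|g\|_1^2/n\big).$$
*In particular, if $g\in[0,1]^V$ is random and $\mathbf E\|g\|_1^2\le(\varphi n)^2$, then $\mathbf EQ(g)=O(\sqrt{\delta\varphi}+\varphi^2)\,nd$.*

**Proof** For $g\neq0$ let $T'=\sqrt{dD/\|g\|_1}\ge\sqrt{dD/n}\ge T_0$. If $T'\ge d$, then $Q(g)\le d\|g\|_1\le T'\|g\|_1$, as required.

Otherwise take an admissible $T\in[T',2T']$. For any state, $1-\chi_u\chi_v\le f_u+f_v$, and so by Claim 2.1(b),
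$$Q(g)\le Q(\chi g)+2d\|f\|_1\le Q(\Lambda g)+8d\|g\|_1^2/n+2d\|f\|_1 .$$
Average over the distribution that $(*)$ provides at $T$. Claims 3.4 and 3.5, together with $T\le D$, give
$$Q(g)=O\big(T\|g\|_1+d\|g\|_1^2/n+dD/T\big).$$
This is the stated bound. It is deterministic, so the last assertion follows by Jensen's inequality. ■

### 5.2 Diffuse margins

**Lemma 5.3** *If the heavy margins sum to at most $\varepsilon nd/2$, then $(*)$ fails.*

**Proof** Assume $(*)$, and take an admissible $T\in[T_0,2T_0]$. Vertices that are not heavy have $|p_u|\le\eta_0d$. By (5) and $|r_u|\le2f_u$,
$$Q(\sigma+r)\ge3\varepsilon nd-4\big(\tfrac12\varepsilon nd+\eta_0d\|f\|_1\big)-4Q(f).$$
Claim 3.4 gives $\mathbf E\|f\|_1^2\le(16c\sqrt\varepsilon\,n)^2$. Claim 5.2 then gives $\mathbf EQ(f)=O(c\varepsilon nd)$. Hence
$$\mathbf EQ(\sigma+r)\ge\big(1-O(c/\gamma^3)\big)\varepsilon nd.$$
But Corollary 3.6 bounds the same expectation by $O(c\varepsilon nd)$. This is a contradiction once $c$ is small compared with $\gamma^3$. ■

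### 5.3 Concentrated margins

**Lemma 5.4** *If the heavy margins sum to more than $\varepsilon nd/2$, then $(*)$ fails.*

**Proof** We choose a set $S$ of vertices with comparable margins, then a weight $s$ and a temperature, and finally test the direction $\sigma_S+s\sigma$.

For $j\ge0$ with $\eta_j=2^j\eta_0<2$, let $S_j=\{u:\eta_jd<p_u\le2\eta_jd\}$. Then $\sum_j\eta_j|S_j|\ge\varepsilon n/4$, while $\sum_j(\eta_j^{1/3}+\eta_0/\eta_j)\le9$. So for some $j$, writing $S=S_j$, $\eta=\eta_j$ and $\varphi=|S|/n$,
$$\frac{\varepsilon}{36}\Big(\eta^{1/3}+\frac{\eta_0}{\eta}\Big)\le\eta\varphi\le5\varepsilon,$$
where the upper bound comes from (4). In particular,
$$\eta\varphi^{3/2}\ge\frac{\varepsilon^{3/2}}{216},\qquad\eta^2\varphi\ge\frac{\varepsilon^{3/2}}{36\gamma^3}.\tag{6}$$

Define
$$s=\max\Big\{\sqrt\varphi,\ \frac{\varphi}{\gamma\eta}\Big\},\qquad\tau=\frac{\gamma\eta\varphi}{s}=\min\{\gamma\eta\sqrt\varphi,\ \gamma^2\eta^2\},\qquad\Gamma=s\eta\varphi .$$
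From (6) and $\eta_0\le\eta<2$ we get $\varepsilon\le\tau\le\frac12$. Hence $s\le\gamma\eta\varphi/\varepsilon\le5\gamma\le1$. Also by (6), provided $c\le\gamma/15$,
$$\delta\le\gamma\tau\varphi\le\gamma^2\eta^2\varphi .$$
These inequalities and the definition of $s$ give
$$\max\big\{\tau\varphi,\ \varphi^2,\ s^2\tau,\ s^2\varepsilon,\ \delta,\ s\sqrt{\delta\varphi}\,\big\}\le\gamma\Gamma.\tag{7}$$

Assume $(*)$, and take an admissible $T\in[\tau d,2\tau d]$. By Claim 3.4,
$$\mathbf E\|f\|_1^2\le(16\delta n/\tau)^2\le(16\gamma\varphi n)^2.$$
Let $\alpha=\Lambda\sigma_S$. By Claim 2.1 it has sum zero, and $\|\alpha-\chi\sigma_S\|_\infty\le2\varphi$. We estimate the four terms of
$$Q\big(\alpha+s(\sigma+r)\big)=2s\,\alpha^{\mathsf T}A\sigma+Q(\alpha)+2s\,\alpha^{\mathsf T}Ar+s^2Q(\sigma+r).$$

1. By (4) and (5), $\alpha^{\mathsf T}A\sigma\ge\eta d\,(|S|-\|f\|_1)-10\varphi\varepsilon nd$. Since $\varepsilon\le\gamma^3\eta$, its expectation is at least $\frac12\eta\varphi\,nd$.

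2. The entries of $A$ are nonnegative, so $Q(\chi\sigma_S)\ge-Q(\chi\mathbf 1_S)$. Two applications of Claim 2.1(b) give $Q(\alpha)\ge-Q(\Lambda\mathbf 1_S)-16\varphi^2nd$. By Claim 3.5, $\mathbf EQ(\alpha)\ge-O(\tau\varphi+\delta+\varphi^2)\,nd$.

3. We have $|\alpha^{\mathsf T}Ar|\le2\cdot\mathbf 1_S^{\mathsf T}Af+4\varphi d\|f\|_1$, and $2\cdot\mathbf 1_S^{\mathsf T}Af\le4Q(\frac12(\mathbf 1_S+f))$. By Claim 5.2, $\mathbf E|\alpha^{\mathsf T}Ar|=O(\sqrt{\delta\varphi}+\varphi^2)\,nd$.

4. By (5), $Q(\sigma+r)\ge-4\sum_u|p_u|-4Q(f)$. By (4) and Claim 5.2, its expectation is at least $-O(\varepsilon+\sqrt{\delta\varphi}+\varphi^2)\,nd$.

Combining these with (7),
$$\mathbf E\,Q\big(\alpha+s(\sigma+r)\big)\ge(1-O(\gamma))\,\Gamma nd .$$
Corollary 3.6 bounds the same expectation by $O(\tau\varphi+s^2\tau+\delta)\,nd=O(\gamma)\,\Gamma nd$. For small $\gamma$ this is a contradiction. ■

## 6 Limits of Annealing

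The proof of Lemma 5.4 indicates where to look for a hard instance. The advantage of $\sigma$ should rest on about $\varepsilon n$ vertices, and a cheap competing structure should freeze them just above temperature $\sqrt\varepsilon\,d$. States in which vertices are held by large margins are a known cause of slow mixing [16]. Here slow cooling itself leads to such a state.

Fix a small constant $\kappa\le10^{-3}$, and then a large even constant $q$. Implicit constants may now depend on $\kappa$. Take an integer $\ell\ge q$ and an even integer $a\ge(16\ell/c)^2$, and put
$$k=q\ell,\qquad b=\ell^2a,\qquad H=ka .$$
The graph $G_{\ell,a}$ has $k$ *groups*, each with $a$ *hubs* and $b$ *leaves*. The $H$ hubs form a clique. Each leaf is adjacent to the hubs of its own group and to nothing else.

The maximum degree $d=b+H-1$ lies in $[b,2b]$, and $n\in[kb,2kb]$. Placing $k/2$ whole groups on each side gives deficiency at least $Hb/4$, and there are at most $2Hb$ edges. Thus $\ell^{-2}/16\le\varepsilon\le2\ell^{-2}$, and (2) holds. Moreover
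$$H^2=(q/\ell)\,Hb\le16q\,\varepsilon^{3/2}nd.$$
Let $x_0$ be a bisection in which $L$ contains all the hubs and $(b-a)/2$ leaves of each group.

**Theorem 6.1** *On $G_{\ell,a}$, run either (i) the process at any fixed temperature $T>0$ from $x_0$, or (ii) any halving schedule from a uniformly random bisection. With probability $1-O(\exp(-n^{1/7}))$, every bisection visited in the first $\exp(n^{1/7})$ steps has deficiency at most $16q\,\varepsilon^{3/2}nd$.*

The optimal bisection cuts at most $H^2/4$ edges, a fraction at most $q/(4\ell)$ of the total. Annealing cuts a fraction at least $\frac12-q/\ell$, so for large $\ell$ it does little better than a random guess.

### 6.1 Drift estimates

Consider an integer process $Z_t$ with increments in $\{-1,0,1\}$. Say it is *$(\beta,\theta)$-pushed* at a given step if, conditionally on the past, it decreases with probability at least $\beta$, and an increase is at most $e^{-\theta}$ times as likely as a decrease. We use a standard exponential drift bound (cf. [8]).

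**Claim 6.2** *Suppose that before a stopping time $\xi$, the process is $(\beta,\theta)$-pushed whenever $Z_t\ge z_0$. Put $\lambda=\beta(1-e^{-\theta/2})^2$. Then*
$$\Pr[Z_t\ge z,\ t\le\xi]\le(1-\lambda)^te^{-\theta(z-Z_0)/2}+\lambda^{-1}e^{-\theta(z-z_0-1)/2}.$$

**Proof** Let $E_t=e^{\theta Z_t/2}$. At a pushed step, the conditional mean of $E_{t+1}$ is at most $(1-\lambda)E_t$. If $Z_t<z_0$, then $E_{t+1}\le e^{\theta(z_0+1)/2}$. By induction,
$$\mathbf E[E_t;\,t\le\xi]\le(1-\lambda)^tE_0+\lambda^{-1}e^{\theta(z_0+1)/2}.$$
Now apply Markov's inequality. ■

Let $X_i$ and $Y_i$ be the sums of $x$ over the hubs and over the leaves of group $i$. Let $\rho_i=(a-X_i)/2$ count the hubs of group $i$ in $R$. Put $X=\sum_iX_i$, $\rho=\sum_i\rho_i$, and $W=T/(5\kappa k)$, where $T$ is the current temperature. We shall show that the following two conditions persist for all $i$:
$$|Y_i|\le\kappa H,\tag{8}$$
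$$\rho_i\le W.\tag{9}$$
Since $Q(x)=X^2-H+2\sum_iX_iY_i$ and $d\le H^2$, condition (8) implies $\operatorname{def}(x)\le H^2$. Condition (9) is automatic when $T\ge5\kappa H$.

By (1), exchanging a leaf of group $i$ in $L$ with a leaf of group $j$ in $R$ costs $X_i-X_j$. Under (8), exchanging a hub with a leaf has cost $\Delta$ satisfying
$$|\Delta-X|\le2\kappa H\ \text{ if the hub is in }L,\qquad|\Delta+X|\le2\kappa H\ \text{ if the hub is in }R.\tag{10}$$
Hubs make up a fraction at most $H/N\le2\ell^{-2}$ of either side.

**Lemma 6.3** *Suppose (8) and (9) hold for all groups.*

*(a) If $|Y_i|\ge\kappa H/2$, then $|Y_i|/2$ is $(\frac1{8k},\frac1k)$-pushed.*

*(b) If $T\le10\kappa H$ and $4\kappa H\le X\le3H/4$, then $\rho$ is $(\frac H{32N},4\kappa)$-pushed.*

*(c) If $X\ge2H/3$, then $\rho$ increases with probability at most $e^{-H/2T}$, and decreases with probability at least $\rho/(4N)$.*

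*(d) If $X\ge2H/3$ and $\rho_i\ge W/8$, then $\rho_i$ is $(\frac W{32N},\ln2)$-pushed.*

**Proof** (a) An exchange of leaves has cost at most $2W$ in absolute value, so it is accepted with probability $\frac12+O(1/k)$. A chosen leaf is paired with a leaf of another group, except with probability at most $(H+b)/N\le4/k$. So the ratio of the probabilities that $|Y_i|$ increases and decreases is at most
$$\frac{b-|Y_i|}{b+|Y_i|}\,e^{O(1/k)}\le e^{-\kappa H/b+O(1/k)}\le e^{-1/k},$$
because $H/b=q^2/k$ and $q$ is large. A decrease has probability at least $b/(8N)\ge1/(8k)$.

(b) Only exchanges of a hub with a leaf alter $\rho$. By (10), those that increase it cost at least $X/2$, and those that decrease it cost at most $-X/2$. The ratio of probabilities is therefore at most
$$\frac{H+X}{H-X}\cdot\frac{e^{-X/2T}}{1-2\ell^{-2}}\le\frac{e^{3X/H-5X/H}}{1-2\ell^{-2}}\le e^{-4\kappa}.$$
A decrease has probability at least $\rho/(4N)\ge H/(32N)$.

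(c) By (10), the two costs are now at least $H/2$ and at most $-H/2$ respectively.

(d) To increase $\rho_i$, a hub of group $i$ in $L$ must be exchanged with a leaf, or with one of the at most $kW$ hubs in $R$. Since $e^{-H/2T}\le2T/H=10\kappa W/a$, this has probability at most
$$\frac aN\Big(\frac{10\kappa W}a+\frac{kW}N\Big)\le\frac{W}{64N}.$$
A decrease has probability at least $\rho_i/(4N)\ge W/(32N)$. ■

### 6.2 The hubs choose a side

A halving schedule contains exactly one temperature $T_1\in(5\kappa H,10\kappa H]$. It lies in $[T_0,d]$, since $T_0\le4ca$. The drift estimates say nothing about $X$ near zero, but Section 3 does.

**Lemma 6.4** *Let $B$ be the set of bisections that satisfy (8) and $|X|<8\kappa H$. At temperature $T_1$, from any state, the process visits the complement of $B$ within $t_0$ steps, with probability at least $1-e^{-n}$.*

**Proof** On $B$, (10) shows that every exchange of a hub with a leaf has $|\Delta|\le2T_1$. Since $\operatorname{sech}^21>0.4$, every hub has $\chi_u\ge\frac13$. Let $g$ be the indicator vector of the hubs. By Claim 2.1(b) and $d/n\le2/k$,
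$$Q(\Lambda g)\ge H(H-1)/9-8dH^2/n\ge H^2/10\quad\text{throughout }B.$$
For a locally stationary distribution, Claim 3.5 bounds $\mathbf EQ(\Lambda g)$ by an absolute constant times $\kappa H^2+d$. Here $d\le2H^2/q^2$. So for small $\kappa$ and large $q$, the set $B$ supports no such distribution, and Claim 3.2 applies. ■

### 6.3 The hubs stay frozen

**Proof of Theorem 6.1** Call a probability *negligible* if it is at most $n^{O(1)}e^{-\Omega(\sqrt a)}$. Since $n\le a^3$, negligible probabilities may be summed over all groups and over $\exp(n^{1/7})$ steps. We ignore negligible events below. Stop the run when (8) or (9) first fails, so that Lemma 6.3 is available up to that time.

Initially $|Y_i|\le\kappa H/2$ for all $i$. For $x_0$ this holds because $Y_i=-a$. For a random bisection it follows from Hoeffding's inequality for independent signs, since $H^2/b=q^2a$ and conditioning on balance costs a factor at most $n+1$. By Lemma 6.3(a) and Claim 6.2, the probability that (8) fails at any given step up to the stopping time is at most $n^{O(1)}e^{-\kappa a/8}$. It remains to maintain (9).

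Consider first a halving schedule. Condition (9) is automatic up to and including the stage at $T_1$. By Lemma 6.4, within $t_0$ steps of that stage we reach $|X|\ge8\kappa H$. By the symmetry $x\mapsto-x$, we may suppose that $X\ge8\kappa H$.

Apply Claim 6.2 to $\rho$ from that moment, using Lemma 6.3(b) with $z_0=H/8$, and stopping also if $X<4\kappa H$. Taking $z=H/2-2\kappa H$ shows that this extra stop does not occur. Taking $z=H/6$ shows that $X\ge2H/3$ holds after $n^2$ further steps and at all later times. At least $n^2$ steps of the stage then remain, because $t_0\ge2n^2$.

While $W\ge\sqrt a$, apply Claim 6.2 to each $\rho_i$, using Lemma 6.3(d) with $z_0=W/8$. This gives two conclusions.

- If a stage begins with $\rho_i\le W/2$, then $\rho_i\le W$ throughout it.
- Once $n^2$ steps have passed, $\rho_i\le W/4$. Here the first term of Claim 6.2 is at most $e^{-\Omega(n)}2^{a/2}$, which is negligible.

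In particular the stage at $T_1$ ends with every $\rho_i\le W/4$. Since $W$ halves between stages, induction shows that (9) holds in every stage with $W\ge\sqrt a$.

Once $W<2\sqrt a$, we have $H/2T=a/(10\kappa W)\ge\sqrt a$. By Lemma 6.3(c), $\rho$ then never increases. While it is positive, it decreases with probability at least $1/(4N)$ per step. It therefore reaches zero during the stage with $\sqrt a\le W<2\sqrt a$, and (9) holds from then on. This proves the theorem in case (ii).

In case (i), condition (9) is automatic if $T>10\kappa H$. Otherwise we start with $\rho=0$, and Lemma 6.3(b) with Claim 6.2 keeps $X\ge2H/3$ from the outset. If $W\ge\sqrt a$, the first conclusion above maintains (9). If $W<\sqrt a$, then $\rho$ remains zero by Lemma 6.3(c). ■

Theorem 6.1 does not cover a random initial state followed by rapid cooling, or by a fixed low temperature. Whether such a run has a worst-case guarantee better than $\varepsilon^{3/2}nd$ remains open.
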